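\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\f}[1]{\mathsf{#1}}
\newcommand{\ev}{\mathsf{E}}
\newcommand{\GS}{\mathsf{GS}}
\newcommand{\At}{\mathsf{At}}
\newcommand{\First}{\mathsf{First}}
\newcommand{\Last}{\mathsf{Last}}
\newcommand{\stc}{\mathsf{sc}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\gate}{\mathsf{gate}}
\newcommand{\wall}{\mathsf{wall}}
\newcommand{\wt}{\mathsf{wt}}
\newcommand{\av}[1]{\langle #1\rangle}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{On the Average Cost of Deciding KAT with Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Equivalence in Kleene algebra with tests (KAT) is PSPACE-complete, but
procedures based on derivatives perform well on random expressions. We
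show that their average cost has a phase transition. Fix $k$ actions
and $l$ tests, and draw the syntax tree of an expression uniformly
among those with $n$ nodes. There are absolute constants $c_0,c_1>0$
for which the following holds as $n$ grows. If $l\le c_0k^2$, the
partial derivative procedure makes a bounded number of iterations on
average, also modulo atomic Hoare assumptions, and equivalence is
decidable in expected linear time. If $l\ge c_1k^2$, the procedure
makes $2^{\Theta(n)}$ iterations on average, and even the minimal
deterministic automaton of the expression has $2^{\Theta(n)}$ states
on average. The latter happens although a random expression simplifies
to one whose size has all its moments bounded.
\end{abstract}

\section{Introduction}

Kleene algebra with tests (KAT)~\cite{kozen97} extends regular
expressions with Boolean tests, so that questions about imperative
programs become equations. Deciding these equations is
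PSPACE-complete~\cite{cks96}. Almeida, Broda and Moreira~\cite{abm12}
gave a decision procedure that compares sets of partial
derivatives~\cite{antimirov96}, and adapted it to the assumptions that
arise in Hoare logic. They were motivated by the good average
behaviour observed for the same method on regular
expressions~\cite{amr09}, and they tried their procedure on uniformly
random expressions. It made few iterations, and its running time
depended mostly on the number of tests. They asked whether it could be
improved, for example by computing the maximum bisimulation.

Average-case analysis has so far dealt mainly with
\emph{nondeterministic} automata. The position and partial derivative
automata have linear average size for regular
expressions~\cite{nicaud09,bmmr12}, and this analysis was extended to
KAT in~\cite{bmmr13}. A decision procedure, however, explores the
determinised automaton, and this remains so when atoms are handled
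symbolically~\cite{pous15}. Determinisation is known to be
superpolynomial on average for some models of random
\emph{automata}~\cite{dfn13,cdkn24}. For random \emph{expressions} the
evidence points the other way. Koechlin, Nicaud and
Rotondo~\cite{knr19} proved that a rule such as $0\cdot e=0$ reduces a
uniform expression to one whose size has bounded moments of every
order. This has been read as saying that the expected state complexity
of a random regular expression is constant~\cite[Section~1]{cdkn24};
see~\cite{bmmr21} for a discussion of the model. But moments of the
size do not control a quantity that may be exponential in the size.

In this paper we show that, for KAT, both behaviours occur, and we
locate the boundary between them up to a constant factor. We use the
grammar and the size measure of~\cite{abm12}, with $k$ actions and $l$
tests fixed and the size $n$ tending to infinity. If $l\le c_0k^2$,
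the procedure makes $O(1)$ iterations on average, with or without
atomic Hoare assumptions, and equivalence is decidable in expected
time $O(n)$ (Theorem~\ref{thm:few}). If $l\ge c_1k^2$, the
\emph{minimal} deterministic automaton has $2^{\Theta(n)}$ states on
average (Theorem~\ref{thm:many}). In that range the procedure is
exponential on average in both experiments of~\cite{abm12}
(Corollary~\ref{cor:many}), and the automaton stays exponential after
it is reduced by its maximum bisimulation. Thus many tests are an
obstacle for a reason other than the cost of enumerating atoms, which
for us is a constant.

The order $k^2$ has a simple explanation. Along a branch of a random
expression over $m$ symbols, a star occurs about every $\sqrt m$ nodes,
and a compulsory action about every $m/k$ nodes. If $k$ is much larger
than $\sqrt m$, the actions cut the expression into blocks that can
remember very little (Section~\ref{sec:few}). If $k$ is much smaller,
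the stars form loops that tests can switch on one by one, and these
loops act as a memory (Section~\ref{sec:many}).

\section{Preliminaries}

We first fix notation for expressions, their derivatives and their
distribution. The material in this section is standard;
see~\cite{abm12,kozen08,fs09}.

\subsection{KAT Expressions and Derivatives}

Let $\Sigma$ be a set of $k\ge1$ \emph{actions} and $T$ a set of
$l\ge1$ \emph{test variables}, and put $m=k+l+2$. An \emph{expression}
is a tree with leaves in $\{0,1\}\cup T\cup\Sigma$, binary nodes $+$
and $\cdot$, and unary nodes for star and negation. Negation may only
be applied to a tree without actions or stars, and the result is a
\emph{negated test}. The size $|e|$ is the number of nodes of $e$.

An \emph{atom} $\alpha\in\At$ is a truth assignment to $T$. A
\emph{word} is an element of $(\At\cdot\Sigma)^*$, and a \emph{guarded
string} is a word followed by an atom. An expression $e$ denotes a set
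$\GS(e)$ of guarded strings: a test denotes the atoms that satisfy it,
an action $p$ denotes all $\alpha p\alpha'$, sum is union, product
joins strings along a common atom, and star iterates the product. We
put $\ev_\alpha(e)=1$ if $\alpha\in\GS(e)$, and $\ev_\alpha(e)=0$
otherwise. The \emph{state complexity} $\stc(e)$ is the number of
distinct quotients $w^{-1}\GS(e)$ by words $w$. It is the number of
states of the minimal deterministic automaton of $e$.

For a set $X$ of expressions let $X\cdot0=\emptyset$, $X\cdot1=X$, and
otherwise $X\cdot f=\{e\cdot f\mid e\in X\}$. The set
$\Delta_{\alpha p}(e)$ of \emph{partial derivatives} is $\{1\}$ if
$e=p$, and is empty if $e$ is a test or another action. Moreover,
\begin{align*}
\Delta_{\alpha p}(e+f)&=\Delta_{\alpha p}(e)\cup\Delta_{\alpha p}(f),
\qquad
\Delta_{\alpha p}(e^*)=\Delta_{\alpha p}(e)\cdot e^*,\\
\Delta_{\alpha p}(e\cdot f)&=\Delta_{\alpha p}(e)\cdot f\ \cup\
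\{f'\in\Delta_{\alpha p}(f)\mid \ev_\alpha(e)=1\}.
\end{align*}
This extends to sets and to words. Let $H(e)$ be the number of
distinct sets $\Delta_w(e)$. They are the states of a deterministic
automaton, whose quotient by the maximum bisimulation has $\stc(e)$
states. In particular, $\stc(e)\le H(e)$.

The procedure $\f{equiv}$ of~\cite{abm12} starts from the pair
$(\{e_1\},\{e_2\})$. An iteration examines one new pair. It rejects if
some $\ev_\alpha$ distinguishes the two sets, and otherwise schedules
all derivatives of the pair other than $(\emptyset,\emptyset)$. The
number of iterations, $I(e_1,e_2)$, is at most $H(e_1)H(e_2)$.

\subsection{Positions}
\label{sec:positions}

A \emph{position} is a leaf labelled by an action. Given an atom
$\alpha$, we move along the edges of the tree subject to two rules.
Descending from $f\cdot g$ to $g$ requires $\ev_\alpha(f)=1$, and
ascending from $f$ to $f\cdot g$ requires $\ev_\alpha(g)=1$. Let
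$\First_\alpha(e)$ be the set of positions to which one can descend
from the root, and $\Last_\alpha(e)$ the set of those from which one
can ascend to it. We write $x\to_\alpha y$ if there is a
\emph{witness}: a subexpression $f\cdot g$ with $x\in\Last_\alpha(f)$
and $y\in\First_\alpha(g)$, or a subexpression $f^*$ with
$x\in\Last_\alpha(f)$ and $y\in\First_\alpha(f)$. Such a transition
traces a walk in the tree, from $x$ up to the witness and then down to
$y$.

A \emph{run} on a nonempty word $w=\alpha_1p_1\cdots\alpha_jp_j$ is a
sequence of positions $x_i$ labelled $p_i$, with
$x_1\in\First_{\alpha_1}(e)$ and $x_{i-1}\to_{\alpha_i}x_i$. Let
$P_w(e)$ be the set of the last positions of these runs. For a position
$x$, let $f^x_1,f^x_2,\dots$ list, from $x$ to the root, the right
operands of the products entered from the left and the starred
subexpressions that contain $x$. Structural induction gives the usual
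relations (cf.~\cite{cz02,bmmr13}):
\begin{equation}\label{eq:positions}
w\alpha\in\GS(e)\iff P_w(e)\cap\Last_\alpha(e)\ne\emptyset,
\qquad
\Delta_w(e)=\bigcup_{x\in P_w(e)}\{1\}\cdot f^x_1\cdot f^x_2\cdots .
\end{equation}
In particular, $H(e)\le2^{|e|}+1$.

\subsection{Random Expressions}

We write $\EE_n$ for the average over all expressions of size $n$.
Constants in estimates about $n$ may depend on $k$ and $l$. The
generating functions of tests and of expressions satisfy
\[
B=z(l+2+B+2B^2),\qquad F=z(m+B+F+2F^2),
\]
so that $4zF=1-z-\sqrt{(1-z)^2-8z^2(m+B)}$. The series
$8z^2(m+B)/(1-z)^2$ has nonnegative coefficients, is aperiodic, and
exceeds $1$ at the radius of convergence of $B$. Hence it equals $1$ at
a smaller point $\rho>0$, which is a simple root and the only root of
modulus at most $\rho$. By singularity
analysis~\cite[Chapter~VI]{fs09},
\begin{equation}\label{eq:count}
[z^n]F(z)=\Theta(n^{-3/2}\rho^{-n}),\qquad F(\rho)=\frac{1-\rho}{4\rho}.
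\end{equation}

We compute with the Boltzmann distribution
$\PP(e)=\rho^{|e|}/F(\rho)$ of~\cite{dfls04}, whose expectation is
written $\EE$. Conditioned on $|e|=n$, it is uniform. Under $\PP$, an
expression is a sum with probability $\beta$, a product with
probability $\beta$, and a star with probability $\rho$, and in these
cases its operands are independent with law $\PP$. It is each of the
$m$ leaves with probability $\lambda$, and a negated test with
probability $\nu$. Here
\[
\beta=\frac{1-\rho}4,\qquad \lambda=\frac{4\rho^2}{1-\rho},\qquad
\nu=\rho\,\frac{B(\rho)}{F(\rho)}\le\rho,\qquad
m\lambda+\nu=\frac{1-\rho}2 .
\]
It follows that $\rho\sim(8m)^{-1/2}$ and $\lambda\sim1/(2m)$ as
$m\to\infty$, uniformly in $k$ and $l$.

\section{Expressions with Few Tests}
\label{sec:few}

In this section we bound $H(e)$ by a quantity that does not depend on
the values of the tests, and we estimate its moments. A maximal negated
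test is treated as a single leaf.

\subsection{Cores}

A node is \emph{dead} if it lies in the operand $f$ of a subexpression
$0\cdot f$, and \emph{live} otherwise. Runs visit only live positions.
The \emph{core} of $e$ is obtained by replacing each maximal dead
subtree and each live negated test with a hole. Let $\kappa(e)$ be the
size of the core. The next lemma holds for all $k$ and $l$. It is a form
of the absorption phenomenon of~\cite{knr19}, and lets us pass from
$\EE$ to $\EE_n$.

\begin{lemma}\label{lem:core}
Let $X\ge0$ be a function of the core with $\EE[X^2]<\infty$. Then
$\EE_n[X\kappa^d]=O(1)$ for every $d\ge0$.
\end{lemma}
\begin{proof}
Give each live node a weight $\zeta\ge1$. The mean $G$ of the product
of the weights obeys the recursion
\[
G=\zeta\bigl(1-\rho-2\beta+\rho G+\beta G^2
  +\beta(\lambda\zeta+(G-\lambda\zeta)G)\bigr).
\]
For $\zeta=1$ and $G=1+y$ the right side is
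$1+y+\beta(2y^2-\lambda y)$, which is less than $1+y$ for
$y=\lambda/4$. This inequality persists for some $\zeta>1$, and then
induction on the height of the live tree gives $G\le1+\lambda/4$. As
$\kappa$ is at most twice the number of live nodes, all its moments
under $\PP$ are finite.

Given the core, its holes are filled independently, and
by~\eqref{eq:count} each filling has size $j$ with probability
$O(j^{-3/2})$. If $\kappa<n/2$ and $|e|=n$, some filling has size at
least $n/(2\kappa)$, and its size is determined by the other fillings.
Hence $\PP(|e|=n\mid\text{core})=O(\kappa^{5/2}n^{-3/2})$. This bound
is trivial if $\kappa\ge n/2$. Dividing by
$\PP(|e|=n)=\Theta(n^{-3/2})$, we get
$\EE_n[X\kappa^d]=O(\EE[X\kappa^{d+5/2}])$, which is finite by the
Cauchy--Schwarz inequality.
\end{proof}

\subsection{Blocks}

For the rest of the section, assume that $l\le c_0k^2$ for a small
absolute constant $c_0$. Then $k$ and $k^2\lambda$ are as large as we
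wish, and we may assume that $\beta\ge1/8$ and $\lambda\ge1/(4k^2)$.

Let $r=\lfloor k/2\rfloor$. Fix a set $A$ of $r$ actions and an action
$p\in A$. Actions outside $A$ are \emph{foreign}. Their total
probability is $\varphi=(k-r)\lambda\ge k\lambda/2$. If $q$ is a
foreign leaf, the edge from $q\cdot f$ to $f$ is a \emph{down-barrier},
and the edge from $f\cdot q$ to $f$ is an \emph{up-barrier}.

Each live node gets a \emph{level}. The root has level $0$. Going down,
the level increases by one at a down-barrier if it is even, increases by
one at an up-barrier if it is odd, and otherwise stays the same. For
$\sigma\in\{0,1\}$, cut the live tree at the edges where the level
increases to a number of parity $\sigma$. We call the pieces
\emph{$\sigma$-blocks}. A block is \emph{marked} if it contains the
root, or if every action of $A$ occurs in it. Let $Z_\sigma(A,p)$ be the
number of positions labelled $p$ in marked $\sigma$-blocks, and put
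\[
\bar H(e)=1+\sum_{A,p}2^{Z_0(A,p)+Z_1(A,p)} .
\]
This is a function of the core, since a dead operand can only affect
the level of the leaf $0$ next to it.

\begin{lemma}\label{lem:blocks}
At most $\bar H(e)-1$ sets of positions are contained in a set of the
form $P_w(e)$. In particular, $H(e)\le\bar H(e)$.
\end{lemma}
\begin{proof}
Consider the walk traced by a part of a run whose positions are all
labelled in $A$. It never descends a down-barrier or ascends an
up-barrier. Let $v$ be its highest node and $u$ any of its nodes. The
walk goes from $v$ to $u$ or from $u$ to $v$, so one kind of barrier is
absent from the branch between them. Along this branch the level
therefore increases at most once. Thus the walk uses at most two
consecutive levels, and lies in one $0$-block or in one $1$-block.

Let $p$ be the last action of $w$. If $w$ has at least $r$ distinct
actions, take a suffix of $w$ with exactly $r$, and let $A$ be their set.
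The part of any run that reads this suffix lies in a block that contains
every action of $A$. If $w$ has fewer actions, let $A$ contain them all.
Then any run, together with its initial descent, lies in a block that
contains the root. In both cases $P_w(e)$ consists of positions counted
by $Z_0(A,p)$ or $Z_1(A,p)$. The last claim follows
from~\eqref{eq:positions}.
\end{proof}

The next proposition shows that marked blocks are rare enough to be
outweighed by the occurrences of $0$.

\begin{proposition}\label{prop:moment}
For all $A$, $p$ and $\sigma$, one has
$\EE[256^{Z_\sigma(A,p)}]<\infty$. Consequently,
$\EE[\bar H^4]<\infty$.
\end{proposition}
\begin{proof}
A \emph{zone} is a maximal connected set of live nodes of equal level.
A block consists of a zone and the zones directly below it, except that
the $1$-block of the root is a single zone.

A zone is generated from its top as follows. At even level, a product
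with left operand $0$ has no other live child, and a product whose left
operand is a foreign leaf has its right operand cut off. At odd level,
a product whose right operand is a foreign leaf has its left operand
cut off, and any other product with left operand $0$ has no other live
child. In all remaining cases the operands stay in the zone. No subtree
is inspected before it is cut off. So, given the zone, the subtrees
below it are independent with law $\PP$.

Suppose that each of these subtrees carries a nonnegative factor of mean
at most $1+g$. Suppose also that each leaf $a\in A$ of the zone carries
a factor $\theta_a\ge1$, and let $\eta=\lambda\sum_a(\theta_a-1)$. We
claim that the product of all the factors has mean at most $1+y$
whenever $y\ge0$ and
\begin{equation}\label{eq:zone}
(\lambda+\varphi)y\ \ge\ \varphi g+2y^2+\eta/\beta .
\end{equation}
Indeed, in the recursion for the mean $G$, a product node contributes at
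most
\[
\lambda+\varphi(1+g)+(G-\lambda-\varphi)G
\quad\text{or}\quad
\varphi(1+g)+\lambda(1-\varphi)+(G-\lambda)(G-\varphi),
\]
at even and odd levels respectively. For $G=1+y$, both are equal to
$G^2-\lambda y+\varphi(g-y)$. Adding the other kinds of nodes, the
recursion maps $1+y$ to at most
\[
1+y+\eta+\beta\bigl(2y^2+\varphi g-(\lambda+\varphi)y\bigr)\le1+y .
\]
The claim follows by induction on the height of the zone.

Now consider a block. Let $i$ be its number of leaves $p$, let $j$ be
its number of leaves in $A\setminus\{p\}$, and let $b$ be the number of
blocks directly below it. Put $g_0=\lambda/4$. If $\eta=0$ and
$0\le g\le g_0$, then~\eqref{eq:zone} holds for $y=(1-\frac1{2k})g$,
because $2y^2\le\lambda y/2$ and $\varphi+\lambda/2\le k\lambda$.
Applying this to the two layers of zones, we get
\begin{equation}\label{eq:plain}
\EE[(1+g_0)^b]\le1+g_0-\frac{g_0}{2k}.
\end{equation}
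Next give $p$ the factor $256$, and the other actions of $A$ the factor
$z=1+4/(r-1)$. Then $\eta=259\lambda$, so $\eta/\beta\le\varphi^2/40$
because $k^2\lambda$ is large. Also $g_0\le\varphi/100$.
Condition~\eqref{eq:zone} holds for
$(g,y)=(\varphi/100,\varphi/20)$ and for
$(g,y)=(\varphi/20,\varphi/10)$. Hence
\begin{equation}\label{eq:weighted}
\EE[256^i\,z^j\,(1+g_0)^b]\le2 .
\end{equation}

Given everything else, the labels of the $j$ leaves are independent and
uniform in $A\setminus\{p\}$. The number $J$ of draws needed to see all
these $r-1$ labels is a sum of independent geometric variables, so
\[
\Pr(J\le j)\le z^j\,\EE[z^{-J}]
 =z^j\prod_{t=1}^{r-1}\frac t{t+4}\le\frac{24\,z^j}{r^4}.
\]
Let $\chi$ be $1$ if all of $A$ occurs in the block, and $0$ otherwise.
Since $256^{\chi i}\le1+\chi\,256^i$, the bounds~\eqref{eq:plain}
and~\eqref{eq:weighted} give
\[
\EE[256^{\chi i}(1+g_0)^b]\le1+g_0-\frac{g_0}{2k}+\frac{48}{r^4}
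\le1+g_0 ,
\]
where we used that $g_0/(2k)\ge1/(32k^3)$ and that $k$ is large.

By induction on the number of generations of blocks, a block other than
the root block, together with its descendants, contributes to
$256^{Z_\sigma}$ a factor of mean at most $1+g_0$.
Applying~\eqref{eq:weighted} to the root block gives
$\EE[256^{Z_\sigma}]\le2$. The last claim follows from
$16^{Z_0+Z_1}\le256^{Z_0}+256^{Z_1}$.
\end{proof}

\subsection{Deciding Equivalence and Hoare Logic}

An \emph{atomic Hoare assumption} has the form $b\le b'$ or
$b\,p\,\overline{b'}=0$, where $b$ and $b'$ are tests. For a finite set
$\Gamma$ of them, the procedure $\f{equiv}^\Gamma$
of~\cite[Section~6]{abm12} differs from $\f{equiv}$ in two ways. It
discards the atoms that violate an assumption $b\le b'$. It also
replaces $1$, as the derivative of $p$ by $\alpha p$, with the product
of the $b'$ such that $b\,p\,\overline{b'}=0$ is in $\Gamma$ and
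$\alpha$ satisfies $b$.

\begin{theorem}\label{thm:few}
There is an absolute constant $c_0>0$ such that the following holds for
all fixed $k$ and $l$ with $1\le l\le c_0k^2$. Let $e_1$ and $e_2$ be
uniformly random expressions of size $n$, not necessarily independent.
\begin{enumerate}
\item $\EE_n[H^2]=O(1)$, and therefore $\EE_n[\stc]=O(1)$.
\item The expected number of iterations of $\f{equiv}$ on $e_1$ and
$e_2$ is $O(1)$. The same is true of $\f{equiv}^\Gamma$, uniformly over
the finite sets $\Gamma$ of atomic Hoare assumptions, which may depend
on $e_1$ and $e_2$.
\item There is an algorithm that decides equivalence on all inputs, and
whose expected time on $e_1$ and $e_2$ is $O(n)$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:moment} and Lemma~\ref{lem:core},
\begin{equation}\label{eq:few}
\EE_n[\bar H^2\kappa^d]=O(1)\qquad\text{for every }d .
\end{equation}
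With Lemma~\ref{lem:blocks} this gives the first claim. It also gives
the claim about $\f{equiv}$, since
$I(e_1,e_2)\le(\bar H(e_1)^2+\bar H(e_2)^2)/2$.

Modulo $\Gamma$, the derivative by a nonempty word $w$ has the form
in~\eqref{eq:positions}, with two changes. The union is over a subset of
$P_w(e)$, and the leading $1$ is replaced by a test that depends only on
$\Gamma$ and the last letter of $w$. This follows by induction on $w$:
under the next atom, that test either behaves as $1$ or makes the
derivative empty. By Lemma~\ref{lem:blocks} there are at most
$2^l\bar H(e)$ such sets, whatever $\Gamma$ is.

For the last claim, replace each maximal dead subtree with $0$, and each
live negated test with a shortest equivalent negated test. As $l$ is
fixed, truth tables do this in linear time. The new expressions are
equivalent to the old ones, have the same cores, and have size
$O(\kappa)$. Run $\f{equiv}$ on them, keeping the pairs in a trie. For
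some $d$ this takes time
$O(\kappa(e_1)^d\bar H(e_1)\,\kappa(e_2)^d\bar H(e_2))$, whose mean is
bounded by~\eqref{eq:few} and the Cauchy--Schwarz inequality.
\end{proof}

\section{Expressions with Many Tests}
\label{sec:many}

We now look for expressions that store much information compared with
their probability. We first study \emph{schemes}, which describe how the
occurrences of one action are arranged when tests are abundant. We then
turn schemes into expressions, and connect many of these into one large
memory.

\subsection{Schemes}

Schemes are the trees generated by
\[
S:=\bullet\mid S+S\mid S\cdot S\mid S^*\mid
\gate\,S\mid S\,\gate\mid\wall\,S\mid S\,\wall ,
\]
where the last four constructors are unary nodes. A \emph{setting}
$\omega$ is a set of gate nodes, which are said to be \emph{open}. We
write $\Omega$ for the setting in which all gates are open. One may
descend through $\gate\,S$, or ascend through $S\,\gate$, only if the
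gate is open. One may never descend through $\wall\,S$ or ascend through
$S\,\wall$. All other moves are free, including those at binary
products. With these moves, define $\First_\omega$, $\Last_\omega$ and
$\to_\omega$ on leaves as in Section~\ref{sec:positions}, the witnesses
being binary products and stars. All three increase with $\omega$. A
\emph{latch} is a leaf $x$ with $x\to_\emptyset x$.

\begin{lemma}\label{lem:latch}
Every leaf on a cycle of $\to_\emptyset$ is a latch. Moreover, if
$x\in\First_\omega$ and $x\to_\omega y$, then $y\in\First_\omega$.
\end{lemma}
\begin{proof}
A cycle traces a closed walk, whose highest node $v$ is a witness. It is
not a product, since the walk could not return from the right operand to
the left one. So $v$ is a star. A closed walk in a tree crosses each of
its edges in both directions, so $v$ witnesses $x\to_\emptyset x$ for
every leaf $x$ of the cycle. For the second claim, one can descend from
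the root to the witness, which is an ancestor of $x$, and from there to
$y$.
\end{proof}

The \emph{content} $K_\omega$ is the set of leaves that can be reached
from a latch in $\First_\omega$ by zero or more steps of $\to_\Omega$.
It is \emph{sealed} if it is disjoint from $\Last_\Omega$. Let $N(S)$ be
the number of distinct contents of $S$, and $M(S)$ the number of sealed
ones. We also need three indicators:
\[
\f a=[\,K_\emptyset\ne\emptyset\,],\qquad
\f u=[\,N>M\,],\qquad
\f h=[\,\First_\emptyset\cap\Last_\emptyset\ne\emptyset\,].
\]

\begin{table}[ht]
\centering\small
\begin{tabular}{|c|c||c|c|c|c|c|}\hline
Scheme&Rate&$N$&$M$&$\f a$&$\f u$&$\f h$\\\hline\hline
$\bullet$&$4$&$1$&$1$&$0$&$0$&$1$\\\hline
$S_1+S_2$&$1/4$&$N_1N_2$&$M_1M_2$&
 $\f a_1\vee\f a_2$&$\f u_1\vee\f u_2$&$\f h_1\vee\f h_2$\\\hline
$S_1\cdot S_2$&$1/4$&$M_1N_2+N_1-M_1$&$M_1M_2$&
 $\f a_1\vee\f a_2$&$\f u_1\vee\f u_2$&$\f h_1\vee\f h_2$\\\hline
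$S^*$&$1$&$M(1-\f h)+(\f u\vee\f h)$&$M(1-\f h)$&
 $\f a\vee\f h$&$\f u\vee\f h$&$\f h$\\\hline
$\gate\,S$&$3$&$N+\f a$&$M+\f a$&$0$&$\f u$&$0$\\\hline
$S\,\gate$&$3$&$N$&$M$&$\f a$&$\f u$&$0$\\\hline
$\wall\,S$&$1/2$&$1$&$1$&$0$&$0$&$0$\\\hline
$S\,\wall$&$1/2$&$N$&$N$&$\f a$&$0$&$0$\\\hline
\end{tabular}
\caption{The rate of each constructor, and the parameters of a scheme in
terms of those of its operands.}
\label{tab:schemes}
\end{table}

\begin{lemma}\label{lem:table}
The five parameters obey the recursions of Table~\ref{tab:schemes}.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:latch}, the set $\First_\Omega$ is closed under
$\to_\Omega$ and contains every content.

At a binary node, the sets $\First$ and $\Last$ and the set of latches
are the unions of those of the operands, whose settings are chosen
independently. Let $K_1$ and $K_2$ be contents of the operands. The
content of the sum is $K_1\cup K_2$. The content of the product is
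$K_1\cup K_2$ if $K_1$ is sealed, and $K_1\cup\First_\Omega(S_2)$
otherwise.

A star turns the leaves of $\First_\emptyset\cap\Last_\emptyset$ into
latches. If $\f h=1$, every content becomes $\First_\Omega$, which is
then not sealed. If $\f h=0$, the sealed contents are unchanged, and
all the others become $\First_\Omega$.

In $\gate\,S$, closing the new gate gives the empty content, which is
new exactly when $\f a=1$. In $\wall\,S$, only the empty content is
left. The constructors $S\,\gate$ and $S\,\wall$ preserve the contents,
and the second one seals them all. In these four cases
$\First_\emptyset$ or $\Last_\emptyset$ is empty.
\end{proof}

\subsection{The Average Number of Contents}

Let $D=8+\sqrt8$. The \emph{weight} $\wt(S)$ is the product of the rates
of the nodes of $S$, divided by $D^{|S|}$. These numbers are justified
in Section~\ref{sec:real}. For a function $X$ on schemes, let
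$\av X=\sum_S\wt(S)X(S)$. The total weight $W=\av1$ is the least
nonnegative solution of
\begin{equation}\label{eq:W}
DW=4+\tfrac12W^2+8W .
\end{equation}
Thus $W=\sqrt8$ and $D=W+8$. The following proposition is the source of
the exponential growth.

\begin{proposition}\label{prop:diverge}
$\av N=\infty$.
\end{proposition}
\begin{proof}
Put $a=\av{\f a}$, $a'=\av{\f a\vee\f h}$, $u=\av{\f u}$ and
$u'=\av{\f u\vee\f h}$. Each of these four indicators $\chi$ is a
disjunction at binary nodes, which therefore contribute
$W\av\chi-\frac12\av\chi^2$ to $D\av\chi$. Summing over the rows of
Table~\ref{tab:schemes}, we obtain
\begin{align*}
8a+\tfrac12a^2&=a'+\tfrac72a,&
8a'+\tfrac12a'^2&=4+a'+\tfrac72a,\\
8u+\tfrac12u^2&=u'+6u,&
8u'+\tfrac12u'^2&=4+u'+6u.
\end{align*}
So $a'=\frac92a+\frac12a^2$ and $7a'+\frac12a'^2-\frac72a=4$. The left
side of the last equation increases with $a$, and is below $3.99$ at
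$a=2/15$. Likewise $u'=2u+\frac12u^2$ and $7u'+\frac12u'^2-6u=4$, where
the left side increases with $u$ and is below $3.96$ at $u=0.385$.
Hence
\begin{equation}\label{eq:au}
3a>0.4,\qquad u'>0.84 .
\end{equation}

Suppose that $\av N$ is finite. Then so are $\av M$ and
$h=\av{M\f h}$, and the table gives
\begin{align*}
D\av M&=4+\tfrac12\av M^2+(\av M-h)+6\av M+3a+\tfrac12W+\tfrac12\av N,\\
D\av N&=4+\tfrac14\av N^2+\tfrac14\bigl(\av M\av N+(\av N-\av M)W\bigr)\\
&\qquad+(\av M-h+u')+6\av N+3a+\tfrac12W+\tfrac12\av N,\\
Dh&=4+\av Mh-\tfrac12h^2 .
\end{align*}
Write $\av M=W+x$, $\av N=W+y$ and $d=h-3a$. Using~\eqref{eq:W}, these
equations become
\begin{align}
y&=2x-x^2+2d,\label{eq:y}\\
u'&=\tfrac32y-\tfrac14y^2-\tfrac14xy-x+d,\label{eq:u}\\
4&=(8-x)h+\tfrac12h^2.\label{eq:h}
\end{align}
Since $N\ge1$ and $N\ge M$, we have $y\ge0$ and $y\ge x$.

We first bound $x$. By~\eqref{eq:y}, $x^2-x\le2d$. As
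$d\le h\le W+x<3+x$, this gives $x<5$. By~\eqref{eq:h} we then have
$h\le4/(8-x)<4/3$. So $d<1$, and $x^2-x<2$ gives $x<2$. By the convexity
of $4/(8-x)$ on $[0,2]$ and by~\eqref{eq:au},
\[
d\le0.1+\tfrac1{12}\max(x,0).
\]
Moreover, \eqref{eq:u} and $y^2\ge2y-1$ give
\[
u'\le y\,(1-\tfrac14x)+\tfrac14-x+d .
\]
If $x<0$, then $0\le y\le0.2+2x$, so $x\ge-0.1$ and $u'<0.66$. If
$0\le x<2$, then $y\le0.2+\frac{13}6x-x^2$, and therefore
\[
u'\le0.55+1.2x-\tfrac{37}{24}x^2+\tfrac14x^3 .
\]
For $x\le1$ this is at most $0.55+1.2x-\frac{31}{24}x^2<0.83$. For
$1\le x<2$ it is at most $0.55+1.2x-x^2\le0.75$. Each case
contradicts~\eqref{eq:au}.
\end{proof}

\subsection{Realising Schemes as Expressions}
\label{sec:real}

In this subsection, asymptotic notation refers to $l/k^2\to\infty$,
uniformly in $k\ge1$. Thus $\rho\to0$, $k\rho\to0$ and
$l\lambda\to1/2$. Fix an action $p$, a set $R\subseteq T$ of
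$\lfloor3/(2\rho)\rfloor$ variables, and three variables
$r_0,r_1,r_2\in R$. Note that $|R|\lambda\sim6\rho$. An atom is
\emph{admissible} if it makes every variable outside $R$ true. We use
three kinds of components: wires, gates and walls.

\paragraph{Wires.}
For $X\subseteq T$, evaluate an expression as follows. The constant $0$,
the actions, the negated tests and the variables in $X$ are false. The
constant $1$, the other variables and the starred expressions are true.
Sum and product are disjunction and conjunction. We call $f$
\emph{$X$-safe} if it evaluates to true. In that case
$\ev_\alpha(f)=1$ for every atom $\alpha$ that is true outside $X$. The
probability $\pi_X$ of not being $X$-safe satisfies
$\pi_X=\nu+(k+1+|X|)\lambda+2\beta\pi_X$. Hence
\begin{equation}\label{eq:safe}
\pi_R\le(14+o(1))\rho,\qquad \pi_{R\cup V}-\pi_R\le2|V|\lambda
\quad(V\subseteq T).
\end{equation}
The probability $\pi$ of containing $p$ satisfies
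$\pi=\lambda+\rho\pi+2\beta(2\pi-\pi^2)$, so
$\pi=\sqrt8\,\rho/(1-\rho)$.

A \emph{step} is a context $\Box+f$, $f+\Box$, $\Box\cdot f$ or
$f\cdot\Box$, where $f$ does not contain $p$ and, in the last two
cases, is $R$-safe. Its weight is $\beta\,\PP(f)$. The total weight
$\tau$ of all steps satisfies
\[
1-\rho\ \ge\ \tau\ \ge\ (1-\rho)(1-\pi-\tfrac12\pi_R)
\ \ge\ 1-(D+o(1))\rho .
\]
A \emph{wire} is a composition of zero or more steps, and its weight is
the product of their weights. The total weight of all wires is
$1/(1-\tau)\ge(1-o(1))/(D\rho)$.

\paragraph{Gates and walls.}
These are tests of size at most $L$, where $L$ is a constant chosen
below. A \emph{gate} is built from variables with $+$ and $\cdot$. It
has exactly one leaf in $R$, its \emph{key}, and all ancestors of that
leaf are products. Under an admissible atom, a gate has the value of its
key. A \emph{wall} is built from distinct variables outside $R$ with
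$+$, $\cdot$ and exactly one negation, all of whose ancestors are
products. A wall is false under admissible atoms. It is true if its
variables below the negation are false and its other variables are true.

Let first $l/k^2$ and then $L$ tend to infinity. The expressions of size
at most $L$ built from $T\setminus R$ with $+$ and $\cdot$ have total
probability tending to the solution of $s=\frac12+\frac12s^2$, which is
$1$. So each product above the key or the negation contributes a factor
tending to $1/2$, and $\sum_i2^{-i}=2$. Hence the total probability of
the gates is asymptotic to $2|R|\lambda\sim12\rho$, and that of the
walls to $2\rho$.

\paragraph{Realisations.}
A \emph{realisation} of a scheme $S$ is obtained as follows. Replace each
leaf with $p$. Replace each gate node and each wall node with a product
by a gate or a wall, on the indicated side. Finally, insert a wire
directly above each node of $S$.

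Gates and walls are not $R$-safe. So a realisation determines its scheme
and its components, which can be read off the branches that lead to $p$.
For a realisation $f$ of $S$ we write $N(f)=N(S)$. We call $f$
\emph{good} if the following hold.
\begin{enumerate}
\item[(G1)] The keys are pairwise distinct and differ from $r_0$, $r_1$
and $r_2$.
\item[(G2)] Each wire has a step $\Box\cdot t$ with $t\in T\setminus R$.
The lowest one is its \emph{naming step}, and $t$ is its \emph{name}.
Above the naming step, the wire has a step $\Box+f'$ with $f'$ $R$-safe.
\item[(G3)] The names and the variables of the walls are pairwise
distinct, and none of them occurs in a gate. Let $V$ be their set.
\item[(G4)] Except in naming steps, every $R$-safe operand of a step is
$(R\cup V)$-safe.
\end{enumerate}

\begin{lemma}\label{lem:weight}
For each $0<\varepsilon<1$ there is an $L$ such that the following holds
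when $l/k^2$ is large enough. For every scheme $S$ with
$|S|\le\rho^{-1/3}$, the good realisations of $S$ have total probability
at least $\frac12\rho\,(1-\varepsilon)^{|S|}\,\wt(S)$.
\end{lemma}
\begin{proof}
The total probability of all realisations is a product over the nodes of
$S$. A leaf contributes $\lambda\sim4\rho^2$, a binary node contributes
$\beta\sim1/4$, and a star contributes $\rho$. Up to a factor close to
$1$ when $L$ is large, a gate node contributes
$\beta\cdot12\rho\sim3\rho$ and a wall node contributes
$\beta\cdot2\rho\sim\rho/2$. Each node also contributes the total weight
of the wires. As there is one more leaf than there are binary nodes, the
powers of $\rho$ multiply to $\rho$. So the product is at least
$\rho(1-\varepsilon)^{|S|}\wt(S)$.

Now draw a realisation of $S$ in proportion to its probability. Its
components are independent. A wire consists of independent steps, and
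ends at each point with probability $1-\tau=\Theta(\rho)$. By the
symmetry among the variables, (G1) and (G3) fail with probability
$O(|S|^2\rho)$. The two kinds of steps in (G2) have total weights
tending to $1/8$ and $1/4$, so (G2) fails with probability
$O(|S|\rho)$.

For (G4), condition on the lengths of the wires, on which steps have the
form $\Box\cdot t$ with $t\in T\setminus R$, on the names, and on the
walls. This fixes $V$, with $|V|=O(|S|)$. Each remaining step is drawn
from a class whose total weight tends to $1/8$ or $7/8$.
By~\eqref{eq:safe}, it violates (G4) with probability $O(|S|\lambda)$.
The expected number of steps is at most $|S|/\rho$, so (G4) fails with
probability $O(|S|^2\rho)$. All these bounds are $o(1)$.
\end{proof}

The next lemma shows that a good realisation behaves as its scheme, and
that each of its leaves can be observed separately. We identify the
leaves of $S$ with the positions labelled $p$.

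\begin{lemma}\label{lem:behaviour}
Let $f$ be a good realisation of $S$.
\begin{enumerate}
\item Let $\alpha$ be admissible, and let $\omega$ be the set of gates
whose keys it makes true. On the positions labelled $p$, the set
$\First_\alpha(f)$ and the relation $\to_\alpha$ coincide with
$\First_\omega(S)$ and $\to_\omega$.
\item For each leaf $x$ there is an atom $\gamma_x$, true on $R$, such
that $x$ is the only position labelled $p$ in $\Last_{\gamma_x}(f)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\alpha$ be any atom that is true outside $R\cup V$. By (G2) and
(G4), the subexpression at the top of any wire has $\ev_\alpha=1$. So
the moves at the binary products of $S$ are free. By (G4), the moves
inside the wires are also free, except for ascending through a naming
step whose name is false.

If $\alpha$ is admissible, all names are true, the gates have the values
of their keys, and the walls are false. Also, a witness for two
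positions labelled $p$ must be a binary product or a star of $S$. This
proves the first claim.

Let $\gamma_x$ be false exactly on the negated variables of the walls
and on the names of the wires directly above the leaves other than $x$.
Each of these other leaves is stopped at its naming step. By (G3), all
gates, all walls, and all names on the branch of $x$ are true. So $x$
can ascend to the root.
\end{proof}

\begin{proposition}\label{prop:family}
There is an absolute constant $c_1$ such that, if $l\ge c_1k^2$, some
finite set $\mathcal R$ of good realisations satisfies
\[
\sum_{f\in\mathcal R}\rho^{|f|+9}N(f)\ge2 .
\]
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:diverge}, there is a finite set $\mathcal F$ of
schemes with $\sum_{S\in\mathcal F}\wt(S)N(S)\ge8D$. It does not depend
on $k$ or $l$. Let $s$ exceed the sizes of its members, choose
$\varepsilon$ with $(1-\varepsilon)^s\ge3/4$, and put
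$b=\lfloor\rho^{-1/3}/s\rfloor$.

Consider the schemes $S_1+\dots+S_b$, bracketed to the left, with all
$S_i\in\mathcal F$. They have size at most $sb\le\rho^{-1/3}$. Since $N$
is multiplicative on sums, the sum of $\wt\cdot N$ over them is at least
$(8D)^b(4D)^{1-b}\ge2^b$. We have
$\rho^{|f|}=F(\rho)\PP(f)\ge\PP(f)$. So by Lemma~\ref{lem:weight}, the
sum of $\rho^{|f|+9}N(f)$ over their good realisations is at least
$\frac12\rho^{10}(3/2)^b$. This exceeds $2$ when $\rho$ is small, and
then finitely many terms suffice.
\end{proof}

\subsection{The Size of the Minimal Automaton}

Given good realisations $f_1,\dots,f_j$, let $g_{j+1}=0$ and
\[
g_i=(r_1\cdot f_i)\cdot r_2+(p\cdot g_{i+1})\cdot p,
\qquad
\f{mem}(f_1,\dots,f_j)=(p^*\cdot r_0)\cdot(p\cdot g_1).
\]
The last expression has size $8+\sum_i(|f_i|+9)$. It allows a content to
be written into each $f_i$ and to be examined later.

\begin{proposition}\label{prop:memory}
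$\stc(\f{mem}(f_1,\dots,f_j))\ge N(f_1)\cdots N(f_j)$.
\end{proposition}
\begin{proof}
Let $e$ be this expression. Let $s_0$ be the position in $p^*$, and
$s_i$ the position just before $g_i$. Let $\delta$ be the admissible
atom that is false on $R$, and let $\delta'$ differ from it only in
making $r_0$ true. Choose a setting $\omega_i$ for each $f_i$. By (G1),
there is an admissible atom $\alpha_i$ that opens exactly $\omega_i$ in
$f_i$, makes $r_1$ true, and makes $r_0$ and $r_2$ false. Put
\[
w=w_1\cdots w_j,\qquad
w_i=\delta'p\,(\delta p)^{i-1}\,\alpha_ip\,(\delta p)^{|e|}.
\]

The position $s_0$ is reached by every nonempty prefix of $w$. The first
letter of $w_i$ also starts a run along $s_1,s_2,\dots$, which is at
$s_i$ when $\alpha_i$ is read, and which dies before the end of $w_i$.
Thus $f_i$ is entered only once, under $\alpha_i$. It is never left,
because $r_2$ is false throughout $w$. So $P_w(e)$ consists of $s_0$ and
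a set $Q_i$ of positions in each $f_i$. We claim that
\begin{equation}\label{eq:sandwich}
\{x\in\First_{\omega_i}\mid x\text{ is a latch}\}
\ \subseteq\ Q_i\ \subseteq\ K_{\omega_i}.
\end{equation}
All atoms of $w$ are admissible, so Lemma~\ref{lem:behaviour} applies.
The first inclusion holds because a latch can follow itself under every
setting. For the second, a run inside $f_i$ repeats a position while it
reads the suffix $(\delta p)^{|e|}$ of $w_i$. By Lemma~\ref{lem:latch},
this position is a latch in $\First_{\omega_i}$. From then on the run
stays in $K_{\omega_i}$.

Now let $x$ be a position labelled $p$ in $f_i$, and consider the guarded
string $v=\gamma_x(p\,\delta)^{i-1}$. It is not accepted from $s_0$,
since that would require $r_1$ to be true after at least one action. To
accept it from a position of $f_h$, one must leave $f_h$ under the first
atom, which is the only one with $r_2$ true, and then read exactly $h-1$
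actions. Hence $h=i$, and by Lemma~\ref{lem:behaviour} we have
$wv\in\GS(e)$ if and only if $x\in Q_i$.

Finally, take two choices of settings with
$K_{\omega_i}\ne K_{\omega'_i}$ for some $i$, say
$K_{\omega_i}\not\subseteq K_{\omega'_i}$. Then some latch
$x\in\First_{\omega_i}$ is not in $K_{\omega'_i}$.
By~\eqref{eq:sandwich}, $x$ is in $Q_i$ for the first choice and not for
the second. So the two words have different quotients.
\end{proof}

\begin{theorem}\label{thm:many}
There is an absolute constant $c_1$ such that, for all fixed $k\ge1$ and
$l\ge c_1k^2$,
\[
\EE_n[\stc]=2^{\Theta(n)} .
\]
\end{theorem}
\begin{proof}
The upper bound follows from $\stc(e)\le2^{|e|}+1$. Take $\mathcal R$
from Proposition~\ref{prop:family}, let $s$ be the maximum of $|f|+9$
over $\mathcal R$, and put $j=\lfloor n/(2s)\rfloor$. For large $n$,
consider the expressions of size $n$ of the form
\[
e+0\cdot f,\qquad e=\f{mem}(f_1,\dots,f_j),\quad f_i\in\mathcal R,
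\]
where $f$ is arbitrary. They are pairwise distinct, and $e+0\cdot f$ is
equivalent to $e$. By~\eqref{eq:count}, those with a given $e$ form a
fraction at least $c\rho^{|e|}$ of all expressions of size $n$, where
$c>0$ depends only on $k$ and $l$. By Proposition~\ref{prop:memory},
\[
\EE_n[\stc]\ \ge\
c\rho^8\Bigl(\sum_{f\in\mathcal R}\rho^{|f|+9}N(f)\Bigr)^j
\ \ge\ c\rho^8\,2^j . \qedhere
\]
\end{proof}

The experiments of~\cite{abm12} compare a random expression with itself
and with an independent one. The theorem applies to both.

\begin{corollary}\label{cor:many}
Fix $k\ge1$ and $l\ge c_1k^2$, and let $e_1$ and $e_2$ be independent
uniformly random expressions of size $n$. Then $I(e_1,e_1)$ and
$I(e_1,e_2)$ both have expectation $2^{\Theta(n)}$.
\end{corollary}
\begin{proof}
Only the lower bounds need a proof. On equivalent inputs, $\f{equiv}$
examines every pair of derivatives other than $(\emptyset,\emptyset)$.
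Hence $I(e_1,e_1)\ge\stc(e_1)-1$.

Let $U$ be the star of the sum of all actions. By~\eqref{eq:count}, with
probability bounded away from $0$ we have $e_1=U+f_1$ and $e_2=U+f_2$.
Given this event, $f_1$ is uniform of size $n-|U|-1$, and both inputs
denote all guarded strings. For nonempty $w$ we have
$\Delta_w(e_1)=\{1\cdot U\}\cup\Delta_w(f_1)$. Therefore
$I(e_1,e_2)\ge(H(f_1)-1)/2\ge(\stc(f_1)-1)/2$.
\end{proof}

\section{Conclusion}

For uniformly random syntax trees over fixed alphabets, the average
number of iterations of the derivative procedure is bounded when
$l\le c_0k^2$ and exponential when $l\ge c_1k^2$. The same is true of the
size of the minimal automaton. Sampling is unlikely to reveal the second
behaviour. By Lemma~\ref{lem:core}, the size of the core is bounded in
probability for all $k$ and $l$, and so is $H(e)\le2^{\kappa(e)}+1$. The
exponential average is due to rare expressions.

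We did not optimise $c_0$ and $c_1$, and we make no claim about the small
alphabets used in the experiments of~\cite{abm12}. It would be
interesting to know whether there is a single critical value of $l/k^2$.
The results also depend on the grammar: the upper bound uses the constant
$0$, and the rates in Table~\ref{tab:schemes} reflect the frequency of
negation. Finally, Theorem~\ref{thm:many} constrains the methods that
list the states of a deterministic automaton. Whether some other method
decides the equivalence of two independent random expressions in
expected polynomial time, for every fixed $k$ and $l$, remains open.

\end{document}
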